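# Row Sums Suffice: An Elementary Proof for Degree-based Graph Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

DSpar speeds up Graph Neural Networks (GNNs) by sampling each edge $(u,v)$ with probability proportional to $\frac1{d_u}+\frac1{d_v}$. Its main theorem says that, on $n$ nodes, $\mathcal O(n\log n/\epsilon^2)$ samples preserve the Laplacian quadratic form up to a factor $1\pm\epsilon/\alpha$, where $\alpha$ is the spectral gap. The original proof rests on effective resistances and a matrix concentration theorem. We give a one-page proof that uses neither. After scaling by the degrees, one sample adds at most $2$ to the absolute sum of a given row, and $2/n$ on average. A two-case induction and a count of words turn these two facts into the theorem, with explicit constants and failure probability. The only substantial background result is the spectral theorem for symmetric matrices.

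## 1 Introduction

The cost of aggregation in a GNN grows with the number of edges, so it pays to replace the input graph by a sparse one. DSpar (Anonymous) does this using node degrees alone. Its guarantee, Theorem 2 of that paper, must hold for all test vectors at once, and this is where the difficulty lies.

Earlier analyses of such samplers fall mainly into two groups. **The first group uses a general matrix concentration inequality.** The DSpar paper belongs here. It compares degrees with effective resistances (Lovász, 1993), follows Spielman & Srivastava (2011), and invokes the sampling theorem of Rudelson & Vershynin (2007). Applying the matrix Bernstein inequality (Tropp, 2012) directly is shorter, but the work still sits inside the quoted inequality. **The second group counts walks in the graph** (Spielman & Teng, 2011). This is self-contained, but it needs an encoding of walks and a separate estimate for the degrees, and the published bound has an extra factor $\log n$. We therefore ask:

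***Can the full guarantee be proved from scratch, with no matrix concentration inequality and no encoding of walks?***

It can. We keep the trace method of the second group, but expand over sample indices and bound each term through its row sums. Our contributions are as follows:

- We prove the main theorem of DSpar at full strength and without quoting any lemma. **The entire proof is Appendix A.1.**
- The proof passes through an additive bound that does not involve $\alpha$. This removes the factor $\lambda_1/\alpha$ from the embedding estimate of DSpar.
- As a supplement, we show that the same count also recovers the sharper dependence on $\alpha$ available from effective resistances. The main proof does not use this.

## 2 Preliminary Analysis

As in DSpar, $\mathcal G=(\mathcal V,\mathcal E)$ is a simple undirected graph with $0/1$ adjacency matrix $A$. We discard isolated nodes, since they affect none of the sums below, and put $n=|\mathcal V|$. The graph need not be connected. Write $d_u$ for the degree of $u$, $D$ for the diagonal matrix of degrees, and $\chi_u$ for the coordinate vector of $u$. For $e=(u,v)$, set

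$$L_e=(\chi_u-\chi_v)(\chi_u-\chi_v)^\top,\qquad L=\sum_{e\in\mathcal E}L_e=D-A,\qquad \mathcal L=D^{-1/2}LD^{-1/2}.$$

Thus $x^\top Lx=\sum_{(u,v)\in\mathcal E}(x_u-x_v)^2A_{u,v}$. The smallest non-zero eigenvalue of $\mathcal L$ is $\alpha$, and the largest is $\lambda_1$.

For a matrix $M$, $\|M\|$ is its spectral norm and **$|M|$ is its entrywise absolute value**. The relation $\le$ between matrices or vectors is also entrywise. The all-ones vector is $\mathbf 1$.

## 3 Sparsification via Row Sums

### 3.1 The degree-based sampler

Each node contributes $1$ to $\sum_{(u,v)\in\mathcal E}(\frac1{d_u}+\frac1{d_v})$, so this sum equals $n$. The sampler is therefore the following.

> **Algorithm 1** (Spielman & Srivastava (2011), with the probabilities of DSpar)
>
> 1. For each edge $e=(u,v)$, put $p_e=\frac1n\big(\frac1{d_u}+\frac1{d_v}\big)$.
> 2. Draw $e_1,\dots,e_Q$ independently from $p$.
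> 3. Starting from zero weights, let draw $i$ add $1/(Qp_{e_i})$ to the weight of $e_i$.

Let $\mathcal E'$ be the set of drawn edges and $A'$ their weighted adjacency matrix. We write the Laplacian of the output, and its normalization by the original degrees, as

$$L'=\frac1Q\sum_{i=1}^Q\frac{L_{e_i}}{p_{e_i}},\qquad \mathcal L'=D^{-1/2}L'D^{-1/2}.$$

Thus $x^\top L'x=\sum_{(u,v)\in\mathcal E'}(x_u-x_v)^2A'_{u,v}$.

### 3.2 The spectral guarantee

**Theorem 1** (Theorem 2 of DSpar; proof in Appendix A.1)**.** *Let $0<\epsilon\le10$, $0<\delta<1$ and $m=\lceil\log_2(n/\delta)\rceil$. If $Q\ge100\,nm/\epsilon^2$, then with probability at least $1-\delta$,*

$$\|\mathcal L'-\mathcal L\|\le\epsilon \tag{1}$$

*and, for all $x\in\mathbb R^n$ simultaneously,*

$$\Big(1-\frac\epsilon\alpha\Big)x^\top Lx\le x^\top L'x\le\Big(1+\frac\epsilon\alpha\Big)x^\top Lx. \tag{2}$$

Equation (2) is Equation (4) of the DSpar paper. Taking $\delta=1/n$ gives its sample size $Q=\mathcal O(n\log n/\epsilon^2)$, with an absolute constant.

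The original statement leaves the failure probability and the range of $\epsilon$ implicit. A failure probability is unavoidable, because all draws may return the same edge. The cutoff $10$ is immaterial, since the case $\epsilon=10$ covers any larger bounded range after a change of constant. Some cutoff is necessary. On the complete graph, taking $\epsilon$ of order $\sqrt{n\log n}$ would allow $Q=1$. The coordinate vector of an endpoint of the drawn edge then has $x^\top L'x/x^\top Lx=n/2$. Since $\alpha>1$ there, this violates (2) for large $n$.

### 3.3 What does the proof give for GNNs?

The DSpar paper compares the layer $H^{(l+1)}=\mathrm{ReLU}\big((2I-\mathcal L)H^{(l)}\Theta^{(l)}\big)$ with the layer $H'^{(l+1)}$ that has $\mathcal L'$ in place of $\mathcal L$. ReLU is $1$-Lipschitz, so with $\mathcal L'$ normalized as above, (1) gives

$$\|H^{(l+1)}-H'^{(l+1)}\|_F\le\epsilon\,\|H^{(l)}\Theta^{(l)}\|_F.$$

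This is Theorem 3 of that paper without its factor $\lambda_1/\alpha\ge1$.

### 3.4 Sharpening the dependence on the gap

For relative error $\eta$, Theorem 1 asks for order $nm/(\alpha\eta)^2$ samples. The resistance argument can save one factor of $\alpha$, although DSpar does not state this. For completeness, we recover that known bound from the same count of words, using operator norms in place of row sums.

**Theorem 2** (Proof in Appendix A.2)**.** *Let $0<\eta\le1$, with $\delta$ and $m$ as above. If $Q\ge6nm/(\alpha\eta^2)$, then with probability at least $1-\delta$ we have $|x^\top(L'-L)x|\le\eta\,x^\top Lx$ for all $x$.*

## 4 Related Works and Discussion

**Exponential moments.** Ahlswede & Winter (2002) and Oliveira (2010) obtain matrix concentration from the Golden–Thompson inequality, and Tropp (2012) obtains it from Lieb's concavity theorem. Cohen et al. (2017) use matrix concentration to prove degree-normalized additive bounds for inverse-degree sampling, even on directed graphs. So neither estimates like (1) nor the avoidance of resistances is new here.

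**Polynomial moments.** The most elementary general proofs we know use trace moments. Tropp (2016) combines symmetrization with a matrix Khintchine inequality, which he derives from a trace version of the AM–GM inequality. Mackey et al. (2014) combine exchangeable pairs with a mean value trace inequality. Bandeira et al. (2026) obtain short proofs of Khintchine-type bounds from truncated creation and annihilation operators on Fock space. Each needs a device for handling factors that do not commute. Appendix A.1 only needs the fact that a matrix with non-negative entries preserves inequalities between vectors.

**Bounding one term at a time.** Estimating a term of a moment expansion by operator factorization or repeated Cauchy–Schwarz goes back at least to Haagerup & Thorbjørnsen (1999) and Buchholz (2001); see also Mingo & Speicher (2012). Our supplementary Appendix A.2 is an instance of that idea. Its operators $Y_iE_i$ and $E_iY_i$ play the role of the creation and annihilation operators in Bandeira et al. (2026).

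### 4.1 Comparison to the walk-counting proof

The closest earlier argument is Section 6 of Spielman & Teng (2011), which builds on Füredi & Komlós (1981). We owe three ideas to it: scaling by $D^{-1}$ before taking the trace of a power, treating first and repeated occurrences differently, and passing from (1) to (2) (their Lemma 6.2). They toss one coin per edge, so their theorem concerns a different sampler. The proofs differ in three further ways.

- First, they encode the contributing walks, estimate mixed moments of entries, and sum over valid codes using an auxiliary random process. Here the induction in Lemma 1 replaces all three steps.
- Second, they treat the adjacency and degree matrices separately, the latter by a Chernoff bound. Row sums handle the whole Laplacian at once.
- Third, their sample size has $\log^2n$ where ours has $\log n$. The saving comes from the factor $1/r!$ in the number of words with $r$ distinct letters. This count is the standard one from scalar moment bounds.

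### 4.2 Limitations

The contribution is the proof, and the guarantees themselves were already available from matrix concentration. The constant $100$ is not optimized. The row-sum argument depends on the degree-based probabilities and does not give a general matrix Bernstein inequality.

## 5 Conclusions and Future work

Inverse-degree sampling controls both the largest and the average absolute row sum of a sample, and these two bounds suffice for the DSpar guarantee. It would be interesting to find other samplers for which a diagonal rescaling gives the same two bounds.

## References

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3), 2002.

Anonymous. DSpar: Embarrassingly simple strategy for efficient GNN training and inference via degree-based sparsification. Manuscript, double-blind review version.

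A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Mathematische Annalen*, 319, 2001.

M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In *STOC*, 2017.

Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1, 1981.

U. Haagerup and S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Documenta Mathematica*, 4, 1999.

L. Lovász. Random walks on graphs: a survey. In *Combinatorics, Paul Erdős is Eighty*, vol. 2, 1993.

L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42(3), 2014.

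J. A. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis*, 262, 2012.

R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*, 15, 2010.

M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 54(4), 2007.

D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6), 2011.

D. A. Spielman and S.-H. Teng. Spectral sparsification of graphs. *SIAM Journal on Computing*, 40(4), 2011. arXiv:0808.4134.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 2016. arXiv:1506.04711.

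# A Theory

## A.1 Proof of Theorem 1

**Theorem 1** (restated)**.** *Let $0<\epsilon\le10$, $0<\delta<1$, $m=\lceil\log_2(n/\delta)\rceil$ and $Q\ge100\,nm/\epsilon^2$. With probability at least $1-\delta$, we have $\|\mathcal L'-\mathcal L\|\le\epsilon$ and $|x^\top(L'-L)x|\le\frac\epsilon\alpha\,x^\top Lx$ for all $x$.*

**Proof Sketch.** We expand the $2m$-th power of the error over the samples. A term has mean zero if it uses some sample exactly once. In every other term, the row sums give a factor $1/n$ for each distinct sample. Adding up the terms gives (1), and (2) follows from the definition of $\alpha$.

*Proof.* Put $\mu=Q/n$, so that $\mu\ge100m/\epsilon^2\ge m$. Define

$$X_i=\frac{D^{-1}L_{e_i}}{np_{e_i}},\qquad Y_i=X_i-\mathbb EX_i,\qquad S=\sum_{i=1}^QY_i=\mu D^{-1}(L'-L).$$

The $Y_i$ are independent and have mean zero.

**Step 1: row sums.** Row $u$ of $|X_i|$ is zero unless $u\in e_i$. In that case its sum is $2/(np_{e_i}d_u)$, which is at most $2$ because $np_{e_i}\ge1/d_u$. The expected sum of this row is

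$$\sum_{e\ni u}p_e\cdot\frac{2}{np_ed_u}=\frac2n.$$

Since $|Y_i|\le|X_i|+\mathbb E|X_i|$, we obtain

$$|Y_i|\,\mathbf 1\le4\cdot\mathbf 1,\qquad \mathbb E|Y_i|\,\mathbf 1\le\frac4n\cdot\mathbf 1. \tag{3}$$

**Step 2: one word.** A *word* is a sequence $w=(w_1,\dots,w_k)$ of *letters* from $\{1,\dots,Q\}$.

**Lemma 1.** *If $w$ has $r$ distinct letters, then $\mathbb E\big[\,|Y_{w_1}|\cdots|Y_{w_k}|\,\big]\mathbf 1\le4^kn^{-r}\,\mathbf 1$.*

We induct on $k$, the empty word being trivial. The matrix $M=|Y_{w_1}|\cdots|Y_{w_{k-1}}|$ has non-negative entries, so we may multiply (3) by $M$ or by $\mathbb EM$.

- If $w_k$ occurs earlier in the word, use $M|Y_{w_k}|\mathbf 1\le4M\mathbf 1$ and take expectations.
- If $w_k$ is new, then $Y_{w_k}$ is independent of $M$, so $\mathbb E\big[M|Y_{w_k}|\big]\mathbf 1=(\mathbb EM)(\mathbb E|Y_{w_k}|)\mathbf 1\le\frac4n(\mathbb EM)\mathbf 1$.

In either case, the induction hypothesis for $(\mathbb EM)\mathbf 1$ proves the lemma.

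**Step 3: all words.** Expand $\mathbb E\operatorname{tr}S^{2m}$ as the sum of $\mathbb E\operatorname{tr}(Y_{w_1}\cdots Y_{w_{2m}})$ over words of length $2m$. If a letter $i$ occurs exactly once, averaging over $e_i$ first shows that the term is zero. Every other word has $r\le m$ distinct letters, and by Lemma 1,

$$\mathbb E\operatorname{tr}(Y_{w_1}\cdots Y_{w_{2m}})\le\mathbf 1^\top\,\mathbb E\big[\,|Y_{w_1}|\cdots|Y_{w_{2m}}|\,\big]\mathbf 1\le n\cdot4^{2m}n^{-r}.$$

At most $\binom Qr r^{2m}\le m^{2m}Q^r/r!$ words have $r$ distinct letters. Also, since $\mu\ge m$,

$$m^{2m}\sum_{r=1}^m\frac{\mu^r}{r!}\le m^{2m}\Big(\frac\mu m\Big)^m\sum_{r=1}^m\frac{m^r}{r!}\le(m\mu)^m\exp(m)\le(3m\mu)^m. \tag{4}$$

Hence $\mathbb E\operatorname{tr}S^{2m}\le n\cdot4^{2m}(3m\mu)^m=n(48m\mu)^m$.

The matrix $S$ is similar to the symmetric matrix $D^{1/2}SD^{-1/2}=\mu(\mathcal L'-\mathcal L)$, so $\operatorname{tr}S^{2m}\ge\mu^{2m}\|\mathcal L'-\mathcal L\|^{2m}$. Therefore

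$$\mathbb E\|\mathcal L'-\mathcal L\|^{2m}\le n\Big(\frac{48m}{\mu}\Big)^m\le n\,2^{-m}\epsilon^{2m}\le\delta\,\epsilon^{2m}.$$

By Markov's inequality, (1) holds with probability at least $1-\delta$.

**Step 4: relative error.** Assume (1). A vector in $\ker L$ takes equal values at the two ends of every edge, so it also lies in $\ker L'$. Thus $\ker\mathcal L\subseteq\ker\mathcal L'$. Given $x$, let $z$ be the orthogonal projection of $D^{1/2}x$ onto $(\ker\mathcal L)^\perp$. Then

$$|x^\top(L'-L)x|=|z^\top(\mathcal L'-\mathcal L)z|\le\epsilon\,z^\top z\le\frac\epsilon\alpha\,z^\top\mathcal Lz=\frac\epsilon\alpha\,x^\top Lx.$$

This is (2). $\square$

## A.2 Proof of Theorem 2

This subsection is not needed for Theorem 1.

**Proof Sketch.** We normalize by $\mathcal L$ and show that each distinct letter now gives a factor $\alpha/n$. The count of words is unchanged.

*Proof.* Write $\preceq$ for the semidefinite order. Let $T$ be the square root of the pseudoinverse of $\mathcal L$, so that $\|T\|^2=1/\alpha$. Put $\sigma^2=\alpha/n$, and redefine

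$$\mu=Q\sigma^2,\qquad X_i=\alpha\,T\,\frac{D^{-1/2}L_{e_i}D^{-1/2}}{np_{e_i}}\,T,\qquad Y_i=X_i-\mathbb EX_i.$$

Then $\mu\ge6m/\eta^2\ge m$ and $\sum_iY_i=\mu Z$, where $Z=T(\mathcal L'-\mathcal L)T$.

The fraction in $X_i$ is positive semidefinite with trace $1$, so $0\preceq X_i\preceq I$. Also $\mathbb EX_i=\sigma^2T\mathcal LT\preceq\sigma^2I$. It follows that

$$\|Y_i\|\le1,\qquad \mathbb E[Y_i^2]\preceq\mathbb E[X_i^2]\preceq\mathbb EX_i\preceq\sigma^2I.$$

Consider the space of $\mathbb R^n$-valued functions of $(e_1,\dots,e_Q)$, with inner product $\langle f,g\rangle=\mathbb E[f^\top g]$. Multiplication by $Y_i$ is a self-adjoint operator of norm at most $1$. Let $E_i$ be the operator that averages over $e_i$. It is an orthogonal projection, fixes constant functions, and commutes with $Y_j$ and $E_j$ for $j\ne i$. Since $g=E_if$ does not depend on $e_i$,

$$\|Y_ig\|^2=\mathbb E\big[g^\top\mathbb E[Y_i^2]\,g\big]\le\sigma^2\|g\|^2\le\sigma^2\|f\|^2.$$

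So $Y_iE_i$ and its adjoint $E_iY_i$ both have norm at most $\sigma$.

Now take a word of length $2m$ with $r$ distinct letters, each occurring at least twice. Regarding $\chi_u$ as a constant function,

$$\mathbb E\operatorname{tr}(Y_{w_1}\cdots Y_{w_{2m}})=\sum_u\langle\chi_u,\,Y_{w_1}\cdots Y_{w_{2m}}\chi_u\rangle.$$

For each letter $i$ of the word, insert $E_i$ at both ends of the product. Move the two copies inward until they meet the leftmost and rightmost $Y_i$. This leaves the inner products unchanged. The product now has $2r$ factors of norm at most $\sigma$, and its other factors have norm at most $1$. The word therefore contributes at most $n\sigma^{2r}$.

Words in which some letter occurs exactly once still contribute zero. The count in Step 3 and Equation (4) give

$$\mathbb E\|Z\|^{2m}\le\mu^{-2m}\,n\,m^{2m}\sum_{r=1}^m\frac{\mu^r}{r!}\le n\Big(\frac{3m}\mu\Big)^m\le\delta\,\eta^{2m}.$$

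So $\|Z\|\le\eta$ with probability at least $1-\delta$. On that event, take $z$ as in Step 4 and $y=\mathcal L^{1/2}z$. Then $Ty=z$, and

$$|x^\top(L'-L)x|=|y^\top Zy|\le\eta\,y^\top y=\eta\,x^\top Lx.\qquad\square$$
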